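# Robust covariance estimation at the Gaussian rate without norm equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every distribution with four moments, the central limit theorem prescribes an error for covariance estimation in operator norm. We show that one estimator attains this error in finite samples, up to an absolute constant, as soon as $\log(1/\delta)$ exceeds a fixed power of $\log(d\wedge N)$. It needs no norm equivalence and no information on the distribution, and it tolerates adversarial outliers. The result follows from a bound that holds with any number $q>2$ of moments. That bound also gives the minimax rate, for every spectrum, under a bound on the directional moments of order $q\in(2,4]$. The estimator discards long observations that are not nearly orthogonal to the other long observations. Its analysis rests on a Khintchine inequality for rank-one matrices whose leading term has no logarithm.

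## 1 Introduction

Let $Y$ be a centered random vector in $\mathbb R^d$. We want to estimate $\Sigma=\mathbb EYY^T$ in the operator norm $\|\cdot\|$ from $N$ observations, with two requirements.

- **Outliers.** An adversary who has seen the sample may replace a fraction $\varepsilon$ of it.
- **Heavy tails.** With only a few moments, the error at confidence $1-\delta$ should be the one predicted by the central limit theorem.

To state the second requirement, let $G$ be the centered Gaussian matrix with the same covariance as $YY^T$, and put
$$V=\mathbb E(YY^T-\Sigma)^2,\qquad \sigma^2=\sup_{|u|=1}\operatorname{Var}\big(\langle u,Y\rangle^2\big).$$
The error of the sample covariance is asymptotically $\|G\|/\sqrt N$, whose $(1-\delta)$-quantile is of order
$$\frac{\mathbb E\|G\|+\sigma\sqrt{\log(1/\delta)}}{\sqrt N}.\tag{1}$$
We call (1) the *Gaussian rate*. By the local asymptotic minimax theorem [24, Chapter 25], it cannot be improved uniformly near any fixed distribution. Whether such a rate can be attained in finite samples is a question raised, for general norms, in [14, Section 1.1] and [9, Section 2.3]. The generic chaining approach of [5] needs the $L_2$ geometry of the problem as an input, which here means the fourth moments of $Y$. For $\ell_p$ norms, the Gaussian rate can fail and the usual median-of-means (MOM) estimators can lose polynomial factors [2].

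For covariance matrices, the following bounds are known.

- Minsker [15] obtains $\|\mathbb E|Y|^2YY^T\|^{1/2}\sqrt{\log(d/\delta)/N}$.
- Mendelson and Zhivotovskiy [14] separate complexity from confidence. They assume $L_4$–$L_2$ norm equivalence, and their complexity term keeps a logarithmic factor.
- Abdalla and Zhivotovskiy [1] and Oliveira and Rico [16] remove that factor, with constants that grow with the kurtosis. The earlier bound of Catoni and Giulini [7] involves $\mathbb E|Y|^4$ instead.
- Depersin [9] dispenses with norm equivalence by a VC-dimension argument and obtains $\sigma\sqrt{(d+\log(1/\delta)+\varepsilon N)/N}$. This bound depends on the ambient dimension.

We prove three results.

- **The Gaussian rate** (Theorem 2). For every distribution with four moments, one can achieve the error
$$\frac{C}{\sqrt N}\Big(\|V\|^{1/2}+\sigma\sqrt{\log(1/\delta)+\varepsilon N+\log^8(e+d\wedge N)}\Big),\tag{2}$$
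provided the quantity under the square root is at most $cN$. Since $\|V\|^{1/2}\le C\,\mathbb E\|G\|$, the dimension $d$ of [9] is replaced by the Gaussian complexity plus a polylogarithm.
- **Fewer moments** (Theorem 1). With $q>2$ moments, the error is a truncated matrix variance plus a one-dimensional deviation term.
- **The minimax rate for every spectrum** (Theorem 3). Without norm equivalence, the effective rank is not the right complexity. With bounded directional fourth moments and $\operatorname{Tr}\Sigma\le r$, the dimension-free rate is $(r/N)^{1/3}$.

As an example, let the coordinates of $Y$ be independent and symmetric, equal to $\pm\sqrt{d/s}$ with probability $s/d$ and to $0$ otherwise, where $\log^8d\le s\le d$. At constant confidence, (2) is of order $\sqrt{d/N}$. Each of the earlier bounds loses a factor $\sqrt{\log d}$ or a power of $d/s$.

Some logarithmic term in (2) is necessary (Remark 1). We do not determine its best exponent.

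Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $u,w$ are unit vectors.

## 2 Warm-up: rank-one sums and median-of-means

**Setting 1.** The vectors $Y_1,\dots,Y_N$ are independent copies of $Y$, and $\Sigma=\mathbb EYY^T$. We observe $X_1,\dots,X_N$, where $X_i=Y_i$ outside a set $\mathcal O$ of size at most $\varepsilon N$. The set $\mathcal O$ and the values on it may depend on the whole sample.

### 2.1 Sums of rank-one matrices

Let $\epsilon_i$ be independent random signs. In the noncommutative Khintchine inequality, used for covariance estimation since [17], a logarithm multiplies the matrix variance. For rank-one matrices, it need only multiply a term that measures the angles between the vectors.

**Lemma 1.** *Let $x_1,\dots,x_n$ be nonzero vectors and $c_{ij}=|\langle x_i,x_j\rangle|/(|x_i||x_j|)$. Put*
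$$s^2=\Big\|\sum_i|x_i|^2x_ix_i^T\Big\|,\qquad \gamma=\max_j\Big\|\sum_{i\ne j}c_{ij}|x_i|^2x_ix_i^T\Big\|.$$
*For every integer $p\ge1$,*
$$\mathbb E\Big\|\sum_i\epsilon_ix_ix_i^T\Big\|^2\le C\Big(s^2+p\gamma+e^{-p}\sum_i|x_i|^4\Big).$$
*Moreover, $\gamma\le s^2\max_{i\ne j}c_{ij}$ and $\gamma\le\sup_u\sum_i|x_i||\langle u,x_i\rangle|^3$.*

The proof is in Section 6.1. We will use the first bound on $\gamma$ for long observations and the second for short ones.

### 2.2 Median-of-means

The next fact is standard. See [12, 13], or the proof of Lemma 4′ in [9].

**Lemma 2.** *Let $Z_1,\dots,Z_k$ be i.i.d. vectors with $\mathbb E|Z_1-\mathbb EZ_1|^2\le b^2$ and $\sup_w\operatorname{Var}\langle Z_1,w\rangle\le a^2$. With probability at least $1-e^{-k/128}$, for every $w$, at least $3k/4$ indices satisfy*
$$|\langle Z_i-\mathbb EZ_1,w\rangle|\le C(a+b/\sqrt k).$$

Our procedures split the sample, and an adversary can make the parts dependent. We therefore treat outliers separately, by an argument in the spirit of the resilience criterion of [18].

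**Lemma 3.** *Let $k\ge1$ be an integer with $\varepsilon N\le k\le N/4$, and let $N'=2k\lfloor N/(4k)\rfloor\in[N/4,N/2]$. Suppose that an estimator $T$, given $N'$ uncorrupted observations, has error at most $r$ with probability $1-\delta$. Then an estimator built only from $T$ and $k$ has error at most $3r$ in Setting 1, with probability at least $1-16^k\delta$.*

*Proof.* Form $4k$ groups of size $\lfloor N/(4k)\rfloor$. To each set $\mathcal A$ of $3k$ groups, associate the values of $T$ on all its subsets of $2k$ groups. Choose $\hat{\mathcal A}$ so that these values have the smallest diameter, and return one of them.

With probability at least $1-16^k\delta$, $T$ has error at most $r$ on every set of $2k$ groups of the original sample. Some set $\mathcal A^*$ of $3k$ groups is uncorrupted, so the smallest diameter is at most $2r$. The intersection $\hat{\mathcal A}\cap\mathcal A^*$ contains $2k$ groups. Hence one of the values associated with $\hat{\mathcal A}$ has error at most $r$. ∎

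## 3 Covariance estimation

### 3.1 A general bound

For $q\in(2,4]$ and $\rho>0$, define
$$\kappa_q=\sup_u\big(\mathbb E|\langle u,Y\rangle|^q\big)^{2/q},\qquad h_\rho=1\wedge\frac{|Y|^2}{N\rho},\qquad D(\rho)=N\,\mathbb Eh_\rho^2 .$$
The complexity term is the fixed point
$$\rho_N=\inf\{\rho>0:\ \|\mathbb E\,h_\rho YY^T\|\le\rho\}.$$
It is finite whenever $\Sigma$ exists, and it is at most $\|\mathbb E|Y|^2YY^T\|^{1/2}/\sqrt N$. By monotonicity and continuity, the inequality in its definition holds for all positive $\rho\ge\rho_N$. Taking traces shows that $D(\rho)\le d\wedge N$ for these $\rho$.

**Theorem 1.** *For every integer $K\le cN$ there is an estimator $\hat\Sigma_K$, depending only on the data and on $K$, with the following property. Let $q\in(2,4]$ and $\rho>0$ satisfy*
$$\rho\ge\rho_N\vee\kappa_q\Big(\frac KN\Big)^{1-2/q},\qquad K\ge\big(2\log(e+D(\rho))\big)^{16/(q-2)}.\tag{3}$$
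*If $K\ge C\varepsilon N$, then $\|\hat\Sigma_K-\Sigma\|\le C\rho$ with probability at least $1-Ce^{-cK}$.*

The constants do not depend on $q$. Below, $C_q$ denotes a constant that depends only on $q$.

**Corollary 1.** *Assume that $(\mathbb E|\langle u,Y\rangle|^q)^{2/q}\le R\,u^T\Sigma u$ for all $u$. If $C_q\vee C\varepsilon N\vee(\operatorname{Tr}\Sigma/\|\Sigma\|)\le K\le cN$, then with probability at least $1-Ce^{-cK}$,*
$$\|\hat\Sigma_K-\Sigma\|\le CR\,\|\Sigma\|\,(K/N)^{1-2/q}.$$

For $q=4$ this is the rate of [1, 16].

### 3.2 The Gaussian rate

**Theorem 2.** *For every integer $K\le cN$ there is an estimator $\tilde\Sigma_K$, depending only on the data and on $K$, with the following property. Assume $\mathbb E|Y|^4<\infty$. Let $v>0$ satisfy $v^2\ge\|V\|$, and put $\mathbf r=N\wedge(\operatorname{Tr}V/v^2)$. If $K\ge C\big(\varepsilon N\vee\log^8(e+\mathbf r)\big)$, then with probability at least $1-Ce^{-cK}$,*
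$$\|\tilde\Sigma_K-\Sigma\|\le C\,\frac{v+\sigma\sqrt K}{\sqrt N}.$$

Since $\mathbf r\le d\wedge N$, this gives (2). We also have $\|V\|=\|\mathbb EG^2\|\le C(\mathbb E\|G\|)^2$. The error is therefore at most a constant times the Gaussian rate (1), plus $C\sigma\sqrt\varepsilon$, whenever
$$\log(1/\delta)\vee\big(\mathbb E\|G\|/\sigma\big)^2\ \ge\ \log^8(e+\mathbf r).$$

Polarization gives
$$\operatorname{Var}\big(\langle u,Y\rangle\langle w,Y\rangle\big)\le\sigma^2.\tag{4}$$
Hence $\|V\|\le d\sigma^2$, and Theorem 2 contains the operator norm bound of [9], up to constants, for $K\le cN$.

**Remark 1.** A needle-in-a-haystack example, of the kind used for the sup norm in [8], shows that the logarithmic term cannot simply be deleted. Let $d=N$ be large and $k=\lfloor\log N/(5\log\log N)\rfloor$. Under $P_j$, let $Y=\pm e_J$, where $J=j$ with probability $k/N$ and $J$ is uniform otherwise.

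The Kullback–Leibler divergence of the sample from the uniform case is at most $(k+1)\log(k+1)\le\frac14\log N$. By Fano's inequality, every estimator errs by at least $k/(2N)$ with probability at least $1/2$ under some $P_j$. But $\sigma^2\le(k+1)/N$ and $\mathbb E\|G\|\le C\sqrt{(\log N)/N}$. So (1) is $o(k/N)$ whenever $\log(1/\delta)=o(k)$.

### 3.3 The minimax rate for a given spectrum

Fix $q\in(2,4]$ and numbers $\kappa\ge\lambda_1\ge\dots\ge\lambda_d>0$. Let $\mathcal P$ be the class of centered laws with $\kappa_q\le\kappa$ and $\lambda_i(\Sigma)\le\lambda_i$ for all $i$. The eigenvectors are unknown. Put
$$d_\lambda(\rho)=\sum_i\Big(1\wedge\frac{\lambda_i}\rho\Big),$$
and let $\rho^*$ be the unique solution of
$$\rho=\kappa\Big(\frac{d_\lambda(\rho)+\log(1/\delta)+\varepsilon N}{N}\Big)^{1-2/q}.$$

**Theorem 3.** *Let $\delta\le c$. In Setting 1, the smallest error that can be guaranteed over $\mathcal P$ with probability $1-\delta$ lies between $c(\rho^*\wedge\lambda_1)$ and $C_q(\rho^*\wedge\lambda_1)$.*

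For example, take $q=4$ and $\kappa=\lambda_1=1$, and spread a trace $r\in[1,N]$ evenly over sufficiently many further eigenvalues. Then
$$\rho^*\asymp(r/N)^{1/3}+\sqrt{\log(1/\delta)/N}+\sqrt\varepsilon .$$
For Gaussian data with the same spectrum, the first term would be $\sqrt{r/N}$.

## 4 An algorithm that removes the logarithm

It is natural to discard the observations with $|Y_i|^2>N\rho$, since this creates a bias of at most $\rho$. Matrix Bernstein bounds then lose a logarithm, because observations just below the threshold may cluster in a few directions. A lower threshold would increase the bias. We instead remove the clusters, and we let a MOM tournament choose the thresholds.

**Algorithm 1.** *Input:* $2K$ blocks $B_1,\dots,B_{2K}$ of $m$ observations each.

1. For every nonempty $\mathcal J\subset\{1,\dots,K\}$ and all integers $2\le p\le K$ and $0\le a\le b\le e^K\wedge m|\mathcal J|$, form a candidate as follows.
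   - Rank the observations in the blocks of $\mathcal J$ by decreasing norm, and discard the first $a$.
   - Among those of rank $a+1,\dots,b$, discard both members of every pair $x,x'$ with $|\langle x,x'\rangle|>|x||x'|/p$.
   - Sum $xx^T$ over all remaining observations, and divide by $m|\mathcal J|$.

   Let $\mathcal M$ be the set of candidates.
2. For each pair $M,M'\in\mathcal M$, choose $u$ with $|u^T(M-M')u|=\|M-M'\|$. Let $\mathcal T$ be the set of chosen directions.
3. With $\bar S_k=m^{-1}\sum_{i\in B_k}X_iX_i^T$, return
$$\operatorname*{argmin}_{M\in\mathcal M}\ \max_{u\in\mathcal T}\ \Big|\operatorname*{Med}_{K<k\le2K}u^T(\bar S_k-M)u\Big|.$$

**Proposition 1.** *Assume (3) and $N/(32K)\le m\le N/(2K)$. On uncorrupted data, Algorithm 1 has error at most $C\rho$ with probability at least $1-3e^{-K/4}$.*

The estimator $\hat\Sigma_K$ is obtained by applying Lemma 3 to Algorithm 1, with $k=\lceil K/1000\rceil$ and $m=\lfloor N'/(2K)\rfloor$. Theorem 1 then follows from Proposition 1.

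## 5 Conclusion: related work and discussion

Logarithm-free matrix inequalities are the subject of the intrinsic freeness theory [3, 6]. The universality bounds of [6] need summands that are smaller than the target error by a power of a logarithm. Here the summands can be as large as the error itself. The proof of Lemma 1 uses creation and annihilation operators, an approach to matrix concentration developed in [4].

The graph of large inner products appears in Tikhomirov's analysis of the sample covariance [19]. Coherence of order $1/\log d$, and the decoupling of Gram matrices, come from work on random subdictionaries [20]. Our pruning is analogous to the removal of high-degree vertices from sparse random graphs [10].

Three limitations remain. The best exponent in (2) lies between $1$ and $8$. Our dependence on $\varepsilon$ does not improve when more than four moments exist, whereas that of [1, 16] does. Finally, Algorithm 1 takes time $e^{O(K)}\operatorname{poly}(N,d)$. We also do not know whether the Gaussian rate is attainable at comparable confidence levels for the mean of a random matrix of arbitrary rank.

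## 6 Proofs

We use symmetrization and contraction [11, Chapters 4 and 6], together with two matrix inequalities. Let $A_i$ be independent positive semidefinite $\nu\times\nu$ matrices, and put $M=\sum_i\mathbb EA_i$. By [22, Theorem 5.1],
$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\|M\|+C\log(e+\nu)\,\mathbb E\max_i\|A_i\|.\tag{5}$$
If $\|A_i\|\le b$ almost surely, then
$$\mathbb E\Big\|\sum_iA_i\Big\|\le2\|M\|+b\log(1+2\operatorname{Tr}M/b).\tag{6}$$
Indeed, for $b=1$, Lemmas 3.4 and 5.8 of [21] give $\mathbb E\operatorname{Tr}e^{\sum A_i}\le\operatorname{Tr}e^{2M}$. Subtracting $\nu$ from both sides yields $\mathbb Ee^{\|\sum A_i\|}-1\le2e^{2\|M\|}\operatorname{Tr}M$. Jensen's inequality gives (6).

### 6.1 Proof of Lemma 1

Put $A_i=x_ix_i^T$ and $\Xi=\sum_i\epsilon_iA_i$. Expand a function $f:\{\pm1\}^n\to\mathbb R^d$ as $f=\sum_Sf_S\prod_{i\in S}\epsilon_i$, so that $\|f\|_{L_2}^2=\sum_S|f_S|^2$. Multiplication by $\Xi$ is the operator $L+L^*$, where
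$$(Lf)_T=\sum_{i\in T}A_if_{T\setminus i}.$$
Expanding the square gives
$$\|Lf\|_{L_2}^2=\sum_S\sum_{i\notin S}|A_if_S|^2+\sum_U\sum_{\substack{i,j\notin U\\ i\ne j}}\langle A_if_{U\cup j},A_jf_{U\cup i}\rangle .$$
The first sum is at most $s^2\|f\|_{L_2}^2$. Since the range of $A_i$ is the line through $x_i$,
$$\langle A_if_{U\cup j},A_jf_{U\cup i}\rangle\le\tfrac12c_{ij}\big(|A_if_{U\cup j}|^2+|A_jf_{U\cup i}|^2\big).$$
The second sum is therefore at most $\gamma\sum_U\sum_{j\notin U}|f_{U\cup j}|^2=\gamma\sum_S|S||f_S|^2$.

Thus $L$ has norm at most $(s^2+p\gamma)^{1/2}$ on polynomials of degree at most $p$. The same holds for $L^*$, which lowers the degree. It follows that
$$\mathbb E\operatorname{Tr}\Xi^{2p}=\sum_{l\le d}\|\Xi^pe_l\|_{L_2}^2\le\big(4(s^2+p\gamma)\big)^{p-1}\sum_i|x_i|^4.$$
Take $p$-th roots and use $a^{1-1/p}b^{1/p}\le e(a+e^{-p}b)$.

The first bound on $\gamma$ is immediate. The second is Hölder's inequality applied to $\sum_i|x_i|\,|\langle x_i,x_j/|x_j|\rangle|\,\langle x_i,u\rangle^2$. ∎

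### 6.2 General methodology: the pruned sample

Assume the hypotheses of Proposition 1. Put $p=\lfloor2\log(e+D(\rho))\rfloor\ge2$, so that $K\ge p^8$. Rescale by setting $y=Y/\sqrt{N\rho}$ and $y_i=Y_i/\sqrt{N\rho}$. Then (3) gives
$$\|N\mathbb E(1\wedge|y|^2)yy^T\|\le1,\qquad N\mathbb E(1\wedge|y|^4)\le e^p,\qquad N\mathbb E|\langle u,y\rangle|^q\le K^{1-q/2}\le p^{-8}.\tag{7}$$

Call a vector $x$ *small* if $|x|^2\le1/p$, *large* if $1/p<|x|^2\le1$, and *huge* otherwise. Write $x\sim x'$ if both vectors are large and $|\langle x,x'\rangle|>|x||x'|/p$. The relation $y\sim x$ implies $|\langle y,x/|x|\rangle|>p^{-3/2}$. Hence (7) and Markov's inequality give
$$N\mathbb P(y\text{ is not small})\le p^2e^p,\qquad\|N\mathbb E\,yy^T\mathbf 1_{y\text{ large}}\|\le p,\qquad\sup_xN\mathbb P(y\sim x)\le p^{-2}.\tag{8}$$
By symmetrization and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_{q/2}}$, we also have
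$$\mathbb E\Big|\sum_{i\le m}\langle u,y_i\rangle^2-m\mathbb E\langle u,y\rangle^2\Big|\le2\big(m\mathbb E|\langle u,y\rangle|^q\big)^{2/q}\le\frac2K.\tag{9}$$

Let $\mathbf x=(x_i)$ be a finite family. An index $i$ is *crowded* if $x_i\sim x_j$ for some $j\ne i$. Let $I(\mathbf x)$ be the set of indices that are neither huge nor crowded. A set $J$ of indices is *incoherent* if $x_i\not\sim x_j$ for all distinct $i,j\in J$. Define
$$\Lambda(\mathbf x)=\max\Big\{\Big\|\sum_{i\in J}x_ix_i^T\Big\|:\ J\text{ is an incoherent set of crowded indices}\Big\}.$$

This quantity controls how much the pruning depends on the other observations. For a subfamily $\mathbf x_A$, we have $I(\mathbf x)\cap A\subset I(\mathbf x_A)$. The difference of these two sets is incoherent and consists of indices that are crowded in $\mathbf x$. Therefore
$$\Big\|\sum_{i\in I(\mathbf x_A)\setminus I(\mathbf x)}x_ix_i^T\Big\|\le\Lambda(\mathbf x)\quad\text{for every }A.\tag{10}$$

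**Lemma 4.** *For every $n'\le N$, $\ \mathbb E\Lambda(y_1,\dots,y_{n'})\le C$.*

*Proof. Step 1: a fixed region.* Let $\mathcal W$ be a set of large vectors and put $\theta=\|N\mathbb E\,yy^T\mathbf 1_{y\in\mathcal W}\|$. Consider at most $N$ vectors $z_i=y_i\mathbf 1_{y_i\in\mathcal W}$. Let $\Gamma$ be the maximum of $\|\sum_{i\in J}z_iz_i^T\|$ over incoherent sets $J$. We claim that
$$\mathbb E\Gamma\le C(1+p\theta).\tag{11}$$

Put $H_{ij}=\langle z_i,z_j\rangle\mathbf 1\{i\ne j,\ z_i\not\sim z_j\}$, so that $|H_{ij}|\le1/p$. Off the diagonal, the Gram matrix of an incoherent set is a principal submatrix of $H$. Hence $\Gamma\le1+\|H\|$.

Let $B$ be a uniformly random set of indices and $P_B$ the corresponding coordinate projection. Then $H=4\mathbb E_BP_BHP_{B^c}$, so it suffices to bound $\mathbb E\|P_BHP_{B^c}\|$ for a fixed $B$.

Condition on $(z_i)_{i\in B}$. Let $\nu$ be the number of nonzero vectors among them, and put $S=\sum_{i\in B}z_iz_i^T$. The columns $H_j=(H_{ij})_{i\in B}$, for $j\notin B$, are independent and lie in a space of dimension $\nu$. For a unit vector $a$, the Cauchy–Schwarz inequality gives
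$$\langle a,H_j\rangle^2\le2\Big\langle\sum_{i\in B}a_iz_i,z_j\Big\rangle^2+2\|S\|\sum_{i\in B}a_i^2\mathbf 1_{z_i\sim z_j}.$$
We have $|\sum_ia_iz_i|^2\le\|S\|$. By (8), the conditional mean of $\sum_jH_jH_j^T$ thus has norm at most $2\|S\|(\theta+p^{-2})$. Apply (5) conditionally, take square roots, and use Cauchy–Schwarz again:
$$\mathbb E\|P_BHP_{B^c}\|\le C\sqrt{(\theta+p^{-2})\,\mathbb E\|S\|}+C\sqrt{\mathbb E\log(e+\nu)\ \mathbb E\max_j|H_j|^2}.$$

By (6) and (8), $\mathbb E\|S\|\le2\theta+Cp$ and $\mathbb E\log(e+\nu)\le Cp$. Given $z_j$, the variable $p^2|H_j|^2$ is a sum of independent $[0,1]$-valued terms whose total mean is at most $p^2\theta$. It vanishes if $z_j=0$. Hence
$$\mathbb E\exp\big(p^2\max_j|H_j|^2\big)\le1+p^2e^pe^{2p^2\theta},$$
and so $\mathbb E\max_j|H_j|^2\le2\theta+C/p$. Substituting these three bounds proves (11).

*Step 2: the crowded region.* Let $A$ be a uniformly random set of indices. Put
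$$\mathcal W=\{x:\ x\sim y_j\text{ for some }j\notin A\},$$
and define $\Gamma$ from the observations indexed by $A$. For a fixed sample, a crowded index $i$ satisfies both $i\in A$ and $y_i\in\mathcal W$ with probability at least $1/4$. Thus $\Lambda\le4\mathbb E_A\Gamma$. Applying (11) conditionally on $A$ and $(y_j)_{j\notin A}$ gives $\mathbb E\Lambda\le C(1+p\,\mathbb E\theta)$.

Now $\theta\le\|\sum_j\Phi(y_j)\|$, where $\Phi(x)=N\mathbb E\,yy^T\mathbf 1_{y\sim x}$. By (8) and Fubini's theorem,
$$\|\Phi(x)\|\le p^{-2},\qquad N\mathbb E\Phi(y_1)\preceq p^{-2}N\mathbb E\,yy^T\mathbf 1_{y\text{ large}}.$$
The last matrix has norm at most $1/p$ and trace at most $e^p$. By (6), $\mathbb E\theta\le C/p$. ∎

From now on, $n=Km$, $\mathbf y=(y_1,\dots,y_n)$ and $I=I(\mathbf y)$. The retained observations are dependent, but they can still be symmetrized.

**Lemma 5.** *Let $(A_k)$ be a partition of $\{1,\dots,n\}$. Let $f_{k,u}$ be real functions of finite multisets of vectors. Assume that inserting a vector $x$ with $|x|\le1$ changes $f_{k,u}$ by at most $\langle u,x\rangle^2$. Put $F_k(u)=f_{k,u}\big((y_i)_{i\in A_k\cap I}\big)$. Then*
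$$\mathbb E\sup_u\Big|\sum_k\big(F_k(u)-\mathbb EF_k(u)\big)\Big|\le2\,\mathbb E\sup_u\Big|\sum_k\epsilon_kF_k(u)\Big|+C.$$

*Proof.* Let $\mathbf y'$ be an independent copy of $\mathbf y$, with corresponding variables $F_k'$. Define $\tilde F_k$ and $\tilde F_k'$ in the same way, but decide which indices are crowded in the pooled family $(\mathbf y,\mathbf y')$.

By (10), both $\sum_k|F_k(u)-\tilde F_k(u)|$ and $\sum_k|F_k'(u)-\tilde F_k'(u)|$ are at most $\Lambda=\Lambda(\mathbf y,\mathbf y')$. Exchanging the $k$-th parts of the two samples swaps $\tilde F_k$ with $\tilde F'_k$ and leaves the other pairs unchanged. By Jensen's inequality, the left side is therefore at most
$$\mathbb E\sup_u\Big|\sum_k\epsilon_k(\tilde F_k-\tilde F_k')(u)\Big|+2\mathbb E\Lambda\le2\,\mathbb E\sup_u\Big|\sum_k\epsilon_kF_k(u)\Big|+4\mathbb E\Lambda.$$
Since $2n\le N$, Lemma 4 applies. ∎

Put $\bar M=m\mathbb Eyy^T$ and $S_k=\sum_{i\in B_k\cap I}y_iy_i^T$, and define
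$$\Psi(\mathbf y)=\sup_u\sum_{k\le K}|u^T(S_k-\bar M)u|.$$

**Lemma 6.** $\mathbb E\Psi(\mathbf y)\le C$.

*Proof. Step 1: the Rademacher average.* Split $I$ into its small part $I_0$ and its large part $I_1$. Put
$$\mathcal R_l=\mathbb E\Big\|\sum_{i\in I_l}\epsilon_iy_iy_i^T\Big\|,\qquad s^2=\Big\|\sum_{i\in I}|y_i|^2y_iy_i^T\Big\|,\qquad t=\sup_u\sum_{i\in I_0}|y_i||\langle u,y_i\rangle|^3,$$
and $\mathcal R=\mathcal R_0+\mathcal R_1$. Lemma 5 for the partition into singletons, together with (7) and contraction, gives
$$\mathbb Es^2\le C+2\mathcal R.$$

Small vectors are never discarded, so $t$ is the supremum of an ordinary empirical process. By Cauchy–Schwarz and (7), the mean of this process at each $u$ is at most $p^{-4}$. For $i\in I_0$, the map $a\mapsto|y_i|a^{3/2}$ is $\frac3{2p}$-Lipschitz on $[0,|y_i|^2]$. Symmetrization and contraction give
$$\mathbb Et\le p^{-4}+6\mathcal R_0/p.$$

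Apply Lemma 1 conditionally on the sample, with $\gamma\le t$ on $I_0$ and $\gamma\le s^2/p$ on $I_1$. Since $\mathbb E\sum_{i\in I}|y_i|^4\le e^p$, we obtain
$$\mathcal R^2\le C(\mathbb Es^2+p\,\mathbb Et+1)\le C(1+\mathcal R).$$
As $\mathcal R$ is finite, it follows that $\mathcal R\le C$.

*Step 2: the bias.* Given $y_i$, the index $i$ is crowded with probability at most $p^{-2}\mathbf 1_{y_i\text{ large}}$. By (7) and (8),
$$\Big\|\sum_{i\le n}\mathbb E\,y_iy_i^T\mathbf 1_{i\notin I}\Big\|\le1+p^{-2}\cdot p\le2.\tag{12}$$
Together with (9), this gives $\sum_k\mathbb E|u^T(S_k-\bar M)u|\le4$ for every $u$.

*Step 3: the blocks.* Lemma 5 for the partition into blocks, followed by contraction, gives
$$\mathbb E\Psi\le C+4\,\mathbb E\Big\|\sum_k\epsilon_k(S_k-\bar M)\Big\|.$$
Fix the signs. The matrices $\bar M-\mathbb ES_k$ are positive semidefinite, so $\|\sum_k\epsilon_k(\bar M-\mathbb ES_k)\|\le2$ by (12). Finally, apply Lemma 5 to singletons, with the function $\epsilon_k\langle u,x\rangle^2$ for an index in $B_k$. It gives
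$$\mathbb E\Big\|\sum_k\epsilon_k(S_k-\mathbb ES_k)\Big\|\le2\mathcal R+C\le C.\qquad∎$$

### 6.3 Proof of Proposition 1

*The list contains a good candidate.* Let $\mathcal G$ be the set of families $\mathbf x\in(\mathbb R^d)^n$ that satisfy $\Psi(\mathbf x)+\Lambda(\mathbf x)\le C_1$ and have at most $6p^2e^p$ vectors that are not small. By Lemmas 4 and 6, (8) and Markov's inequality, $\mathbb P(\mathbf y\in\mathcal G)\ge1/2$ for a suitable absolute constant $C_1$.

Let $\Delta$ be the least number of blocks that must be changed to bring $\mathbf y$ into $\mathcal G$. The bounded differences inequality, applied to both tails of $\Delta$, gives
$$\mathbb P(\Delta=0)\,\mathbb P(\Delta\ge K/2)\le e^{-K/4}.$$
So, with probability at least $1-2e^{-K/4}$, the sample agrees with some $\mathbf x\in\mathcal G$ on a set $\mathcal J$ of at least $K/2$ blocks.

Let $A$ be the union of these blocks. Let $a$ be the number of huge vectors in $A$, and $b$ the number of vectors in $A$ that are not small. Then $b\le6p^2e^p\le e^K$. The candidate indexed by $(\mathcal J,p,a,b)$ is
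$$M^*=\frac{N\rho}{m|\mathcal J|}\sum_{i\in I(\mathbf x_A)}x_ix_i^T.$$
Since $\Sigma=N\rho\bar M/m$, inequality (10) gives
$$\|M^*-\Sigma\|\le\frac{N\rho}{m|\mathcal J|}\big(\Psi(\mathbf x)+\Lambda(\mathbf x)\big)\le64C_1\rho.$$

*The tournament selects a good candidate.* Since $K\ge256$, we have $|\mathcal M|\le e^{3K}$ and $|\mathcal T|\le e^{6K}$. Both sets are independent of the last $K$ blocks.

By (9), $\mathbb E|u^T(\bar S_k-\Sigma)u|\le64\rho$. Put $r=64e^{32}\rho$. For a fixed $u$, the probability that at least $K/4$ of the last $K$ blocks deviate by more than $r$ is at most $2^Ke^{-8K}$. So, with probability at least $1-e^{-K}$,
$$\max_{u\in\mathcal T}\big|\operatorname{Med}_ku^T(\bar S_k-\Sigma)u\big|\le r.$$
On this event, the criterion in step 3 of the algorithm is at most $r+\|M^*-\Sigma\|$ at $M^*$, and hence also at the output $\hat M$. Using the direction chosen for the pair $\hat M,M^*$, we get
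$$\|\hat M-M^*\|\le2\big(r+\|M^*-\Sigma\|\big)\le C\rho.\qquad∎$$

### 6.4 Proof of Theorem 2

By Lemma 3 with $k=\lceil K/1000\rceil$, it suffices to treat $N'$ uncorrupted observations with failure probability $Ce^{-K/128}$. Proposition 1 involves uncentered moments, which can be much larger than $\sigma$ and $v$. We first remove a subspace to make them comparable.

*Step 1: a subspace.* Let $P$ be the projection onto the span of $Y_1,\dots,Y_K$, and put $Q=\mathrm{Id}-P$ and $\ell=\|Q\Sigma Q\|$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, with eigenvectors $e_i$, and put $\xi_i=\langle e_i,Y\rangle$. If $d=1$, set $\mu_2=0$. Otherwise $\mathbb E\xi_1\xi_2=0$, and (4) gives
$$\mu_2^2\le\mu_1\mu_2=\operatorname{Var}(\xi_1\xi_2)-\operatorname{Cov}(\xi_1^2,\xi_2^2)\le2\sigma^2.$$

Apply Lemma 2 to $Z_i=Y_iY_i^Te_1$, $i\le K$, with $a=\sigma$ and $b=v$. These vectors have mean $\mu_1e_1$, and they are orthogonal to every $w$ in the range of $Q$. So, with probability at least $1-e^{-K/128}$, all such $w$ satisfy $\mu_1|\langle e_1,w\rangle|\le C(\sigma+v/\sqrt K)$. Since $w^T\Sigma w\le\mu_1\langle e_1,w\rangle^2+\mu_2$, we obtain
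$$\ell\le C(\sigma+v/\sqrt K).$$
Condition on the first $K$ observations, and assume that this bound holds. Then
$$\rho:=\frac{v+(\sigma+\ell)\sqrt K}{\sqrt N}\le C\,\frac{v+\sigma\sqrt K}{\sqrt N}.$$
At least $N/8$ observations remain, and we use them in both of the following steps.

*Step 2: estimating $Q\Sigma Q$.* The vector $W=QY$ satisfies $\kappa_4(W)^2\le\sigma^2+\ell^2$ and
$$\mathbb E|W|^2WW^T\preceq QVQ+(Q\Sigma Q)^2.$$
Hence $\rho_N(W)\le\sqrt{(v^2+\ell^2)/N}\le\rho$. Taking traces gives $\mathbb E|W|^4\le\operatorname{Tr}V+\ell\,\mathbb E|W|^2$, and therefore $\mathbb E|W|^4\le2\operatorname{Tr}V+\ell^2$. For $W$, this yields
$$D(\rho)\le N\wedge\frac{\mathbb E|W|^4}{N\rho^2}\le2\mathbf r+1.$$
So $W$ satisfies (3) with $q=4$. Proposition 1 provides $\hat M$ with $\|\hat M-Q\Sigma Q\|\le C\rho$, with probability at least $1-3e^{-K/4}$.

*Step 3: estimating $\Sigma P$.* Let $\mathcal N$ be a $1/2$-net of the unit sphere in the range of $P$, with $|\mathcal N|\le5^K$. Split the remaining observations into $400K$ equal blocks, with empirical second moment matrices $\bar S_k$. For each $u\in\mathcal N$, apply Lemma 2 to the vectors $\bar S_ku$, with $a=C\sigma\sqrt{K/N}$ and $b=Cv\sqrt{K/N}$. With probability at least $1-e^{-K}$, the criterion
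$$\max_{u\in\mathcal N}\ \sup_w\ \big|\operatorname{Med}_kw^T(\bar S_k-A)u\big|$$
is at most $C\rho$ at $A=\Sigma$. Any minimizer $\hat A$ then satisfies $\|(\hat A-\Sigma)P\|\le C\rho$.

Since $\Sigma=Q\Sigma Q+\Sigma P+P\Sigma Q$, the symmetric part of $\hat M+\hat AP+P\hat A^TQ$ has error at most $C\rho$. None of the three constructions uses $v$, $\sigma$ or $\rho$. ∎

### 6.5 Proofs of Corollary 1 and Theorem 3

Put $\beta=1-2/q\le1/2$. Let $\kappa\ge\kappa_q$ and $\rho=\kappa(K/N)^\beta$. Hölder's inequality and $h_\rho\le1$ give
$$\|\mathbb E\,h_\rho YY^T\|\le\kappa\big(\mathbb Eh_\rho^{1/\beta}\big)^\beta\le\kappa\big(D(\rho)/N\big)^\beta.$$
So (3) holds as soon as $D(\rho)\le K$ and $K\ge C_q$. Also, if a projection $\Pi$ satisfies $(\mathbb E|\Pi Y|^q)^{2/q}\le j\kappa$ for some $j\le K$, then
$$N\mathbb E\Big(1\wedge\frac{|\Pi Y|^2}{N\rho}\Big)^2\le N\Big(\frac{j\kappa}{N\rho}\Big)^{q/2}=j^{q/2}K^{1-q/2}\le j.\tag{13}$$

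**Corollary 1.** Take $\kappa=R\|\Sigma\|$. By Minkowski's inequality, (13) applies with $\Pi=\mathrm{Id}$ and $j=\operatorname{Tr}\Sigma/\|\Sigma\|$. Hence $D(\rho)\le K$. ∎

**Theorem 3, upper bound.** The zero estimator has error at most $\lambda_1$. Put
$$K=\big\lceil C_q\big(d_\lambda(\rho^*)+\log(1/\delta)+\varepsilon N\big)\big\rceil.$$
If $K>cN$, then $\lambda_1\le\kappa\le C_q\rho^*$, and the zero estimator suffices. Otherwise, $\rho^*\le\rho\le C_q\rho^*$.

Let $\Pi$ project onto the $j$ eigenvectors of $\Sigma$ whose eigenvalues exceed $\rho$. Then $j\le d_\lambda(\rho)\le K$, and (13) applies by Minkowski's inequality. On the complementary subspace, use $(1\wedge x)^2\le x$. This gives
$$D(\rho)\le2j+2\sum_{i>j}\frac{\lambda_i(\Sigma)}\rho\le2d_\lambda(\rho^*)\le K.$$
Theorem 1 now yields the error $C_q\rho^*$.

**Theorem 3, lower bound.** Now put $\rho=\rho^*\wedge\lambda_1$ and $\alpha=(\rho/\kappa)^{1/\beta}\le1$. Let $a_i=1\wedge(\lambda_i/\rho)$ and $T=\sum_{i\ge2}a_i$. The equation for $\rho^*$ gives $N\alpha\le T+1+\log(1/\delta)+\varepsilon N$. Since $\log(1/\delta)\ge1$, one of $T$, $\log(1/\delta)$ and $\varepsilon N$ is at least $N\alpha/4$.

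*Case 1: $T\ge N\alpha/4$.* For $\omega\in\{\pm1\}^{d-1}$, define the unit vector $w_\omega=\sum_{i\ge2}\omega_i\sqrt{a_i/T}\,e_i$, and let
$$Y=\frac\zeta3\sqrt{\frac\rho\alpha}\Big(e_1+w_\omega+\sum_{i\ge2}\sqrt{a_i}\,g_ie_i\Big).$$
Here the $g_i$ are independent standard Gaussians. The variable $\zeta\in\{0,\pm1\}$ is symmetric, independent of them, and nonzero with probability $\alpha$. Then
$$\Sigma=\frac\rho9\Big((e_1+w_\omega)(e_1+w_\omega)^T+\operatorname{diag}(0,a_2,\dots,a_d)\Big).$$
We have $\lambda_1(\Sigma)\le\rho/3$, and interlacing gives $\lambda_i(\Sigma)\le\rho a_i/9$ for $i\ge2$. Also $\kappa_q\le\frac{3\sqrt3}{9}\rho\alpha^{-\beta}\le\kappa$. So all these laws belong to $\mathcal P$.

Two samples whose parameters differ in one sign have Kullback–Leibler divergence at most $2N\alpha/T\le8$. Given an estimator $\hat\Sigma$, let $\hat\omega_i$ be the sign of $e_i^T\hat\Sigma e_1$, and put
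$$\mathcal L=\sum_{i\ge2}\frac{a_i}T\mathbf 1_{\hat\omega_i\ne\omega_i}\in[0,1].$$
Assouad's argument [23, Chapter 2] gives $\mathbb E\mathcal L\ge c_0:=e^{-8}/4$ for some $\omega$. Hence $\mathbb P(\mathcal L\ge c_0/2)\ge c_0/2>\delta$. Since $\Sigma e_1=\frac\rho9(e_1+w_\omega)$, we have $\|\hat\Sigma-\Sigma\|\ge\frac\rho9\sqrt{\mathcal L}$, which proves the claim.

*Case 2: $\log(1/\delta)\vee\varepsilon N\ge N\alpha/4$.* Compare $Y=0$ with $Y=\zeta\sqrt{\rho/\alpha}\,e_1$, where now $\mathbb P(\zeta\ne0)=\alpha/16$. Both laws belong to $\mathcal P$, and their covariances are at distance $\rho/16$.

If $\log(1/\delta)\ge N\alpha/4$, the second law produces the zero sample with probability at least $e^{-N\alpha/8}\ge\sqrt\delta$. If $\varepsilon\ge\alpha/4$, then by Markov's inequality the adversary can produce the zero sample with probability at least $3/4$. In either case, no estimator has error below $\rho/32$ with probability $1-\delta$ under both laws. ∎

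## References

[1] P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

[2] I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

[3] A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[4] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[5] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.

[6] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.

[7] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

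[8] D. Cohen, A. Kontorovich and R. Weiss. The empirical mean is minimax optimal for local Glivenko–Cantelli. Preprint, 2024.

[9] J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

[10] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

[13] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 2019.

[14] S. Mendelson and N. Zhivotovskiy. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.*, 2020.

[15] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 2018.

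[16] R. I. Oliveira and Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*, 2024.

[17] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[18] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[19] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.

[20] J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

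[24] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
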